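# A short proof of the oracle rate in distributed reduced rank regression: With application to order determination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu and Zhu showed that their distributed estimate of a rank-deficient loading matrix attains the oracle rate, even when the data are heterogeneous. We give a short, self-contained proof. An elementary inequality for singular value thresholding reduces the analysis to a linear recursion for the error. The argument covers every iteration, and it needs neither rank consistency nor a minimal signal strength. We also show that the accompanying rank consistency theorem needs a qualification, and prove a corrected version.

*AMS 2020 subject classifications:* 62J99, 62H12, 68W15

*Keywords:* Distributed estimation; Oracle rate; Reduced rank regression; Singular value thresholding

## 1. Introduction

Reduced rank regression [1,8] links several responses to the covariates through a loading matrix of low rank. For pooled data, Bunea et al. [3] estimated this matrix with a rank penalty, and Chen, Dong and Chan [6] did so with an adaptive nuclear norm. For data stored on many machines, Chen, Xu and Zhu [5] combined the latter penalty with a surrogate loss of the kind studied by Jordan et al. [9]. Their main result [5, Theorem 2] bounds the error after each round of communication. Hu et al. [7] recently analyzed a robust relative of this algorithm, whose updates use a prescribed rank bound.

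The only proof of the main result that we know is the original one. It first establishes rank consistency. It then compares values of the penalized loss through trace duality, writes the nonconvex penalty as a difference of convex functions, and controls the random weights with a signal strength condition. The Davis–Kahan theorem handles the column space. The details are given for the first iteration only.

We use none of these steps. Our proof rests on two facts: the update discards the singular values below a threshold, and it moves no singular value by more than that threshold. The first fact bounds the rank of the error, and the second bounds its size in each direction.

The ingredients have precedents. Short error bounds for singular value thresholding are well known when the threshold dominates the operator norm of the whole perturbation [3,11,15]; see [4] for an iterative scheme. They do not suffice here, because that domination can fail with probability bounded away from zero. We therefore count the spurious singular values rather than exclude them. This device is borrowed from sparse regression, where false selections are counted through the Euclidean norm of the previous error [10,14]. With other constants, our Lemma 1 could also be deduced from the classical bounds and the Lipschitz estimates of Andersson et al. [2]. We prove it directly.

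Two points about the statements in [5] should be made at the outset. First, the tuning constant $C_0$, described there only as positive, has to be sufficiently large. With this necessary reading we prove [5, Theorem 2] in full, under fewer assumptions. Second, the companion result on rank consistency [5, Theorem 1] is false as printed when $C_0$ and the dimensions are fixed, so we prove a corrected form of it.

Section 2 contains the complete proof of the main theorem. Section 3 treats the rank and gives two counterexamples, and Section 4 closes with a remark on tuning.

For a matrix $A$, we write $\sigma_i(A)$ for its $i$th largest singular value, $\|A\|$ and $\|A\|_F$ for its operator and Frobenius norms, $A^+$ for its Moore–Penrose inverse, and $P(A)=AA^+$ for the projection onto its column space. Vectors carry the Euclidean norm. The constants $C$ and $C'$ may change from line to line. Limits are taken as $N\to\infty$, and the dimensions and the rank may vary with $N$.

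## 2. Distributed estimation

### 2.1. A brief review of the distributed estimate

Machine $j\in\{1,\dots,m\}$ holds the observations $(x_{i,j},y_{i,j})\in\mathbb R^p\times\mathbb R^q$, $i\in\{1,\dots,n\}$, and $N=nm$. Their law may depend on $j$, but all covariates have mean zero and covariance $\Sigma$. Let $X_1\in\mathbb R^{n\times p}$ be the design matrix on the first machine, and put

$$
\widehat\Sigma_1=\frac1nX_1^\top X_1,\qquad \widehat\Sigma=\frac1N\sum_{i,j}x_{i,j}x_{i,j}^\top,\qquad Z_N=\frac1N\sum_{i,j}x_{i,j}y_{i,j}^\top .
$$

The target is $B_0=\Sigma^{-1}E(Z_N)$, which minimizes the expected pooled squared loss. Its rank is $d_0\ge1$.

Fix $\gamma>0$. For $\tau>0$ and a singular value decomposition $M=\sum_i\sigma_iu_iv_i^\top$, define

$$
T_\tau(M)=\sum_{i:\,\sigma_i>\tau}\{\sigma_i-\tau(\tau/\sigma_i)^\gamma\}\,u_iv_i^\top .
$$

Given an initial estimate $\widehat B^{(0)}$ and penalty levels $\lambda^{(t)}=\tau_t^{\gamma+1}$, the algorithm of [5] computes

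$$
M^{(t)}=X_1\widehat\Sigma_1^{-1}\{Z_N+(\widehat\Sigma_1-\widehat\Sigma)\widehat B^{(t-1)}\},\qquad
\widehat B^{(t)}=n^{-1}\widehat\Sigma_1^{-1}X_1^\top T_{\tau_t}(M^{(t)}).
$$

This is the explicit form of the penalized update; see [5, (9) and (11)]. The estimate may be defined arbitrarily if $\widehat\Sigma_1$ is singular. The estimated rank $\widehat d^{(t)}$ is the number of singular values of $M^{(t)}$ above $\tau_t$.

Write

$$
\Delta_t=\widehat B^{(t)}-B_0,\qquad G=Z_N-\widehat\Sigma B_0,\qquad H=\widehat\Sigma_1-\widehat\Sigma .
$$

The columns of $T_{\tau_t}(M^{(t)})$ lie in the column space of $X_1$. Hence

$$
X_1\widehat B^{(t)}=T_{\tau_t}(M^{(t)}),\qquad M^{(t)}=X_1B_0+X_1\widehat\Sigma_1^{-1}(G+H\Delta_{t-1}).\tag{1}
$$

### 2.2. Theoretical properties

We work under the conditions of [5].

**(C1)** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$ for a constant $c_0$.

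**(C2)** The vectors $z_{i,j}=(x_{i,j}^\top,y_{i,j}^\top)^\top$ are independent. For positive constants $c_1$ and $C_1$, $E\exp\{c_1(u^\top z_{i,j})^2\}\le C_1$ for all $i,j$ and all unit vectors $u$.

**(C3)** $\|\Delta_0\|_F=O_p(a_n)$, where $a_n^2=O\{d_0(p+q)/n\}$ and $d_0(p+q)/n\to0$.

**(C4)** $n=N^\alpha$ for some $0<\alpha<1$, and $d_0p/n\to0$.

Let $\epsilon=\{(p+q)/N\}^{1/2}$ and $\delta=(p/n)^{1/2}$. The rates and penalty levels of [5] are $a_{N,0}=a_n$ and, for $t\ge1$,

$$
a_{N,t}=d_0^{1/2}\epsilon+a_n(d_0^{1/2}\delta)^t,\qquad b_{N,t}=\epsilon+\delta a_{N,t-1},\qquad \lambda^{(t)}=C_0(n^{1/2}b_{N,t})^{\gamma+1}.
$$

Thus $\tau_t=\kappa n^{1/2}b_{N,t}$, where $\kappa=C_0^{1/(\gamma+1)}$. We take $N$ so large that $d_0^{1/2}\delta\le1$. Then

$$
d_0^{1/2}b_{N,t}\le a_{N,t}+(d_0^{1/2}\delta)\,d_0^{1/2}\epsilon\le2a_{N,t}.\tag{2}
$$

The trace correlation is $\operatorname{corr}^2(B,B_0)=\operatorname{tr}\{P(B)P(B_0)\}/d_0$.

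**Theorem 1.** *Assume (C1)–(C4), and let $C_0$ be any constant above a bound that depends only on $c_0,c_1,C_1$ and $\gamma$. For each fixed $t\ge1$,*

$$
\|\widehat B^{(t)}-B_0\|_F^2=O_p(a_{N,t}^2).
$$

*If $\sigma_{d_0}(B_0)$ is also bounded away from zero, then $\operatorname{corr}^2(\widehat B^{(t)},B_0)=1-O_p(a_{N,t}^2/d_0)$.*

This is [5, Theorem 2], without its assumption that $\sigma_{d_0}(B_0)$ exceeds a large multiple of $b_{N,t}$. Once the first term of $a_{N,t}$ dominates, the squared error has the oracle order $d_0(p+q)/N$.

The proof uses one deterministic lemma and one standard concentration bound.

**Lemma 1.** *Let $M=A+R+F$, where $\operatorname{rank}(A)\le d$ and $\|R\|\le\tau/2$. Then*

$$
\|T_\tau(M)-A\|_F\le3d^{1/2}\tau+4\|F\|_F .
$$

**Proof of Lemma 1.** Suppose that exactly $k$ singular values of $M$ exceed $\tau$. The span of their right singular vectors meets the kernel of $A$ in a subspace of dimension at least $k-d$. Every unit vector $v$ in this subspace satisfies $\tau<\|Mv\|\le\tau/2+\|Fv\|$. Summing $\|Fv\|^2$ over an orthonormal basis gives $(k-d)\tau^2/4\le\|F\|_F^2$. Therefore $D=T_\tau(M)-A$ has rank at most $2d+4\|F\|_F^2/\tau^2$.

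Thresholding moves each singular value by at most $\tau$, so $\|D-F\|\le\|T_\tau(M)-M\|+\|R\|\le3\tau/2$. Since $D=P(D)(D-F)+P(D)F$,

$$
\|D\|_F\le\frac{3\tau}2\{\operatorname{rank}(D)\}^{1/2}+\|F\|_F\le3d^{1/2}\tau+4\|F\|_F .\qquad\square
$$

**Lemma 2.** *Under (C1)–(C4), there is a constant $K\ge1$, depending only on $c_0,c_1$ and $C_1$, such that*

$$
\|\widehat\Sigma_1-\Sigma\|+\|\widehat\Sigma-\Sigma\|\le\delta\{K+O_p(1/p)\},\qquad \|G\|\le\epsilon\{K+O_p(1/p)\}.
$$

**Proof of Lemma 2.** We use the usual net argument, as in [13, Section 4.6] and [5]. Let $(f_l,g_l)$, $l\in\{1,\dots,k\}$, be independent pairs of vectors whose two dimensions add up to $r\le k$. Suppose that each $f_l$ and $g_l$ satisfies the moment bound in (C2), with a constant $c$ in place of $c_1$. Put $W=k^{-1}\sum_l\{f_lg_l^\top-E(f_lg_l^\top)\}$.

For unit vectors $u$ and $v$, let $\xi_l=(u^\top f_l)(v^\top g_l)$. By $2|ab|\le a^2+b^2$ and the Cauchy–Schwarz inequality, $Ee^{c|\xi_l|}\le C_1$. The bound $e^x\le1+x+x^2e^{|x|}$ then gives $Ee^{\theta\xi_l}\le\exp(\theta E\xi_l+C\theta^2)$ for $0\le\theta\le c/2$. By independence, $E\exp(k\theta\,u^\top Wv)\le\exp(Ck\theta^2)$.

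The unit sphere of $\mathbb R^s$ has a $1/4$-net of at most $9^s$ points [13, Corollary 4.2.13]. Moving $u$ and $v$ to their nearest net points changes $u^\top Wv$ by at most $\|W\|/2$. Hence $\|W\|/2$ is bounded by the maximum of $u^\top Wv$ over at most $9^r$ fixed pairs. With $\theta=(c/2)(r/k)^{1/2}$, we obtain

$$
E\exp\{c(rk)^{1/2}\|W\|/4\}\le9^r\exp(Ck\theta^2)\le e^{C'r}.
$$

By Markov's inequality, $c(rk)^{1/2}\|W\|/4\le C'r+x$ with probability at least $1-e^{-x}$. That is,

$$
\|W\|\le(r/k)^{1/2}\{C+O_p(1/r)\}.\tag{3}
$$

The first assertion follows from (3) for the pairs $(x_{i,j},x_{i,j})$, with $k=n$ and $k=N$. For the second, take the pairs $(x_{i,j},\,y_{i,j}-B_0^\top x_{i,j})$. Their matrix $W$ equals $G$, because $E(G)=0$. Moreover, (C1) and (C2) give $\|B_0\|\le c_0\|E(Z_N)\|\le c_0C_1/c_1$, so the moment bound holds with $c=c_1/\{1+(c_0C_1/c_1)^2\}$. $\square$

**Proof of Theorem 1.** Split $G=G_1+G_2$, where $G_1=G\min(1,K\epsilon/\|G\|)$. Then $\|G_1\|\le K\epsilon$, and Lemma 2 gives

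$$
\|G_2\|_F\le p^{1/2}\max(\|G\|-K\epsilon,0)=O_p(\epsilon p^{-1/2}).
$$

Put $\mu=2c_0$. By Lemma 2, (C1) and (C3), the events

$$
\mathcal E_L=\big\{\sigma_p(\widehat\Sigma_1)\ge1/\mu,\ \ \|G_2\|_F\le L\epsilon,\ \ \|H\|\le L\delta,\ \ \|\Delta_0\|_F\le La_n\big\}
$$

satisfy $\lim_{L\to\infty}\liminf_N\Pr(\mathcal E_L)=1$. It is thus enough to bound the error on $\mathcal E_L$ for each fixed $L$. On this event,

$$
\sigma_p(X_1)\ge(n/\mu)^{1/2},\qquad \|X_1\widehat\Sigma_1^{-1}\|\le(n\mu)^{1/2}.\tag{4}
$$

Let $\kappa\ge2\mu^{1/2}K$. This is our only requirement on $C_0$, and it involves neither $L$ nor $t$. In (1), take

$$
A=X_1B_0,\qquad R=X_1\widehat\Sigma_1^{-1}G_1,\qquad F=X_1\widehat\Sigma_1^{-1}(G_2+H\Delta_{t-1}).
$$

We have $\|R\|\le(n\mu)^{1/2}K\epsilon\le\tau_t/2$, so Lemma 1 and (4) yield

$$
\|\Delta_t\|_F\le3\kappa(\mu d_0)^{1/2}b_{N,t}+4\mu L\,(\epsilon+\delta\|\Delta_{t-1}\|_F).\tag{5}
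$$

If $\|\Delta_{t-1}\|_F\le C\kappa a_{N,t-1}$, the right side is at most $C'\kappa d_0^{1/2}b_{N,t}$. By (2) and induction from $t=0$,

$$
\|\Delta_t\|_F\le C\kappa\,a_{N,t}\quad\text{on }\mathcal E_L,\tag{6}
$$

where $C$ depends only on $t$, $L$ and $\mu$. This proves the first assertion.

For the second, we use a classical identity for projections; see Stewart [12]. Let $Q=I-P(\widehat B^{(t)})$. Since $Q\widehat B^{(t)}=0$, we have $QP(B_0)=QB_0B_0^+=-Q\Delta_tB_0^+$. Hence, whatever the rank of $\widehat B^{(t)}$,

$$
d_0\{1-\operatorname{corr}^2(\widehat B^{(t)},B_0)\}=\|QP(B_0)\|_F^2\le\|\Delta_t\|_F^2/\sigma_{d_0}^2(B_0)=O_p(a_{N,t}^2).\qquad\square
$$

## 3. Order determination

### 3.1. Estimation of the rank

Theorem 1 did not require $\widehat d^{(t)}=d_0$. We now show when this equality holds, allowing $\kappa$ to depend on $N$.

**Theorem 2.** *Assume (C1)–(C4), and fix $t\ge1$ and $\eta>0$. There is a constant $C_*$ such that, if $\kappa\ge C_*$ and $\sigma_{d_0}(B_0)>C_*\kappa b_{N,t}$, then*

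$$
\liminf_N\Pr(\widehat d^{(t)}=d_0)\ge1-\eta .
$$

*One may take $\eta=0$ if $p\to\infty$ and $\Pr(\|\Delta_0\|_F\le Ca_n)\to1$ for some constant $C$.*

In particular, under (C1)–(C4) alone, $\Pr(\widehat d^{(t)}=d_0)\to1$ whenever $\kappa$ and $\sigma_{d_0}(B_0)/(\kappa b_{N,t})$ both diverge, however slowly.

The proof compares singular values with the threshold, as in [3,5,6]. One more observation is needed for $t\ge2$, because raising $\kappa$ also raises the bias inherited from earlier rounds. On the kernel of $B_0$, the error can be bounded independently of $\kappa$.

**Proof of Theorem 2.** Choose $L$ with $\liminf_N\Pr(\mathcal E_L)\ge1-\eta$. Under the additional assumptions, Lemma 2 and the bound on $G_2$ allow $\eta=0$. We work on $\mathcal E_L$, with constants that do not depend on $\kappa$. By (1) and (4), for every unit vector $v$ and every $s\ge1$,

$$
\|(M^{(s)}-X_1B_0)v\|\le Cn^{1/2}(\epsilon+\delta\|\Delta_{s-1}v\|).\tag{7}
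$$

Suppose that $B_0v=0$. Thresholding keeps the singular vectors and increases no singular value, so

$$
(n/\mu)^{1/2}\|\Delta_sv\|\le\|T_{\tau_s}(M^{(s)})v\|\le\|M^{(s)}v\|.
$$

Together with (7) and (2), this gives by induction $\|M^{(s)}v\|\le Cn^{1/2}b_{N,s}$ and $\|\Delta_sv\|\le Ca_{N,s}$ for $1\le s\le t$. The kernel of $B_0$ has codimension $d_0$. By the Courant–Fischer formula, $\sigma_{d_0+1}(M^{(t)})\le Cn^{1/2}b_{N,t}\le\tau_t$ when $C_*$ is large. Thus $\widehat d^{(t)}\le d_0$.

Conversely, Weyl's inequality $\sigma_i(A+B)\ge\sigma_i(A)-\|B\|$, with (4), (6) and (7), gives

$$
\sigma_{d_0}(M^{(t)})\ge(n/\mu)^{1/2}\sigma_{d_0}(B_0)-C\kappa n^{1/2}b_{N,t}>\tau_t
$$

when $C_*$ is large. Thus $\widehat d^{(t)}\ge d_0$. $\square$

### 3.2. The role of the tuning constant

Two examples justify the qualifications made in Section 1. Let $p=q=o(N^{1/3})$, $n=N^{2/3}$ and $B_0=\operatorname{diag}(1,0,\dots,0)$. Let $y_{i,j}=B_0^\top x_{i,j}+e_{i,j}$, where all $x_{i,j}$ and $e_{i,j}$ are independent standard normal vectors. Take $t=1$, $a_n^2=2p/n$, and any initial estimate satisfying (C3).

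All the assumptions of [5] hold. Moreover, $a_{N,1}=b_{N,1}=\{1+o(1)\}\epsilon$ and $\|H\Delta_0\|_F=o_p(\epsilon)$. Both $\widehat\Sigma_1$ and $\widehat\Sigma$ are within $o_p(1)$ of the identity in operator norm. Conditioning on the covariates shows that $G=N^{-1/2}\widehat\Sigma^{1/2}\Xi$, where $\Xi$ is a $p\times p$ matrix of independent standard normal entries.

**Example 1 (a small $C_0$ does not give the rate).** Let $p\to\infty$. Then $\|G\|_F=\{1+o_p(1)\}(p/2)^{1/2}\epsilon$, while $\|T_{\tau_1}(M^{(1)})-M^{(1)}\|_F\le p^{1/2}\tau_1$. By (1),

$$
\|\Delta_1\|_F\ge\{2^{-1/2}-\kappa-o_p(1)\}\,p^{1/2}a_{N,1}.
$$

The conclusion of Theorem 1 therefore fails for $\kappa<2^{-1/2}$.

**Example 2 (no fixed $C_0$ gives rank consistency).** Let $p=2$. By (1), $M^{(1)}=X_1\widetilde B$ with $\widetilde B=B_0+N^{-1/2}\{\Xi+o_p(1)\}$. Here $\sigma_1(\widetilde B)=1+o_p(1)$ and $\det\widetilde B=N^{-1/2}\{\Xi_{22}+o_p(1)\}$. Consequently,

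$$
\sigma_2(M^{(1)})=(n/N)^{1/2}\{|\Xi_{22}|+o_p(1)\},\qquad \tau_1=(n/N)^{1/2}\{2\kappa+o(1)\}.
$$

Thus $\Pr(\widehat d^{(1)}=2)\to\Pr(|\Xi_{22}|>2\kappa)>0$ although $d_0=1$, contrary to the printed form of [5, Theorem 1]. For pooled data, Bunea et al. [3, remark after Corollary 4] already enlarged the threshold when the dimensions are bounded.

## 4. Concluding remarks

The derivation of (5) uses the tuning sequence only through $b_{N,t}\ge\epsilon$. One may therefore use the single threshold $\tau_t=\kappa n^{1/2}\epsilon$ in every round, which involves neither $d_0$ nor $a_n$. Then (5) holds with $\epsilon$ in place of $b_{N,t}$, and for fixed $t$ it gives

$$
\|\widehat B^{(t)}-B_0\|_F=O_p\big[\{d_0(p+q)/N\}^{1/2}+a_n(p/n)^{t/2}\big].
$$

The contraction factor improves from $(d_0p/n)^{1/2}$ to $(p/n)^{1/2}$. Hu et al. [7] obtained a comparable factor for their rank-constrained update. The proof of Lemma 1 also applies to hard and soft thresholding, so Theorem 1 holds for these rules as well.

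## References

[1] T.W. Anderson, Estimating linear restrictions on regression coefficients for multivariate normal distributions, Ann. Math. Stat. 22 (1951) 327–351.

[2] F. Andersson, M. Carlsson, K.-M. Perfekt, Operator-Lipschitz estimates for the singular value functional calculus, 2015, arXiv:1503.05023.

[3] F. Bunea, Y. She, M.H. Wegkamp, Optimal selection of reduced rank estimators of high-dimensional matrices, Ann. Statist. 39 (2011) 1282–1309.

[4] A. Carpentier, A.K.H. Kim, An iterative hard thresholding estimator for low rank matrix recovery with explicit limiting distribution, 2015, arXiv:1502.04654.

[5] C. Chen, W. Xu, L. Zhu, Distributed estimation in heterogeneous reduced rank regression: With application to order determination in sufficient dimension reduction, J. Multivariate Anal. 190 (2022) 104991.

[6] K. Chen, H. Dong, K.-S. Chan, Reduced rank regression via adaptive nuclear norm penalization, Biometrika 100 (2013) 901–920.

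[7] Z. Hu, Y. Gu, J. Deng, Communication-efficient robust reduced-rank regression for distributed data, 2026, arXiv:2612.33796.

[8] A.J. Izenman, Reduced-rank regression for the multivariate linear model, J. Multivariate Anal. 5 (1975) 248–264.

[9] M.I. Jordan, J.D. Lee, Y. Yang, Communication-efficient distributed statistical inference, J. Am. Stat. Assoc. 114 (2019) 668–681.

[10] M. Ndaoud, Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach, 2020, arXiv:2008.12236.

[11] P. Rigollet, J.-C. Hütter, High-Dimensional Statistics, lecture notes, 2023, arXiv:2310.19244.

[12] G.W. Stewart, On the perturbation of pseudo-inverses, projections and linear least squares problems, SIAM Rev. 19 (1977) 634–662.

[13] R. Vershynin, High-Dimensional Probability: An Introduction with Applications in Data Science, Cambridge University Press, Cambridge, 2018.

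[14] T. Zhang, Analysis of multi-stage convex relaxation for sparse regularization, J. Mach. Learn. Res. 11 (2010) 1081–1107.

[15] F. Zheng, Y. Jedra, A. Proutiere, Near-optimal rank adaptive inference of high dimensional matrices, 2025, arXiv:2510.08117.
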